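# Exact training of the monotone Choquet support vector machine is EXP-complete

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Choquet kernel lets a support vector machine fit a Choquet integral on $m$ attributes in polynomial time, although the model has $2^m-1$ parameters. The fitted measure, however, need not be monotone. Monotonicity can be imposed during training or restored afterwards by isotonic regression, and both remedies are formulated over all $2^m$ subsets. We ask whether either can be kernelized. For the first, the answer is unconditionally negative. With interactions of all orders allowed, it is EXP-complete to decide whether the optimal monotone measure gives positive weight to one specified attribute, or to predict the label of one test point. For the second, comparing one value of the $L_p$-closest fuzzy measure with a threshold is PSPACE-complete for every fixed integer $p\ge1$, already for the 2-additive kernel. These are worst-case results about exact optima, with $m$ unbounded and with rational data and trade-off parameter written in binary.

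**KEYWORDS**
Choquet integral, Choquet kernel, computational complexity, isotonic regression, monotone classification

## 1 | INTRODUCTION

In many classification tasks it is known beforehand that improving an attribute should never worsen the prediction. A loan applicant, for example, should not be rejected because of a rise in income. The Choquet integral can express this knowledge while still allowing attributes to interact. It assigns a parameter to every set of attributes, and it is monotone exactly when these parameters satisfy an exponentially large system of linear inequalities.

Fallah Tehrani, Strickert, and Ahrens (2020) showed that the number of parameters is not in itself an obstacle. Their Choquet kernels, one for each degree of additivity $q$, can be evaluated in polynomial time, so a support vector machine can be trained in the dual. The dual omits the inequalities, and the authors describe two ways of obtaining a monotone model:

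- Solving the primal problem with all monotonicity constraints.
- Solving the dual problem and replacing its solution by the closest fuzzy measure.

Both return to the whole lattice of subsets, which the kernel was designed to avoid. It is natural to ask whether a second kernel trick could remove this cost as well. Only a few predictions or weights are needed, so the size of the output does not exclude such a trick.

We settle this question for exact solutions. The full primal problem is complete for exponential time (Theorem 1). It therefore has no polynomial-time algorithm, and this conclusion needs no unproved hypothesis. The correction step is complete for polynomial space, even for $q=2$ (Theorem 2). Table 1 compares these results with the known tractable cases.

**TABLE 1** Complexity of comparing one value of the learned measure with a threshold

| Method | $q=2$ | $q=m$ |
|---|---|---|
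| Dual form, no monotonicity | in P | in P |
| Dual form and $L_p$ correction | **PSPACE-complete** | **PSPACE-complete** |
| Primal form with constraints | in P | **EXP-complete** |

Section 2 reviews earlier work, and Section 3 fixes notation. Section 4 states the training problems and relates them to orthogonal projection. Section 5 treats the primal form, and Section 6 treats measure correction. Section 7 discusses the scope of the results.

## 2 | RELATED WORK

The full Choquet kernel appears in Fallah Tehrani, Strickert, and Hüllermeier (2014), and the family for general $q$ in Fallah Tehrani et al. (2020). Work on the cost of monotonicity follows the two remedies above.

- **Constraints during training.** The 2-additive Choquet integral can be learned efficiently under monotonicity constraints (Hüllermeier & Fallah Tehrani, 2013). In general, recognizing monotone multilinear polynomials is NP-hard (Crama, 1989). Grabisch and Tiwary (2026) prove hardness and extension complexity bounds for games of fixed additivity under higher order monotonicity. For smooth kernels, Aubin-Frankowski and Szabó (2020) enforce shape constraints by solving a tightened problem.
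- **Correction after training.** Isotonic regression has fast algorithms when the order is listed explicitly (Kyng, Rao, & Sachdeva, 2015). On the Boolean cube, Lange and Vasilyan (2023) give a subexponential local corrector that approximates the $L_1$ distance to monotonicity.

The closest predecessor of Theorem 1 known to us is due to Khardon, Roth, and Servedio (2005). They study the monotone conjunction kernel, which is the Choquet kernel on binary vectors up to an additive constant. They show that the Perceptron can be run efficiently in its feature space, whereas simulating Winnow there is #P-hard. That result concerns one particular algorithm, and its consequence for running time is conditional. Theorem 1 concerns the optimum itself and gives an unconditional bound.

General linear programs of exponential size are known to be EXP-hard, for instance those of succinct zero-sum games (Feige & Kilian, 1997; Feigenbaum, Koller, & Shor, 1995). There the input describes the constraint matrix. Here the norm and the monotonicity constraints depend only on $m$, and the input supplies just polynomially many training examples.

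Our proofs use several known ideas. For Theorem 1, these are the interactive proofs of Goldwasser, Kalai, and Rothblum (2015), the linear program of a Markov decision process (Puterman, 1994), and the standard devices of gate variables and parity substitution. For Theorem 2, they are the description of isotonic regression by level sets (Hochbaum & Queyranne, 2003; Picard, 1976), the matching algorithm of Fenner, Gurjar, and Thierauf (2016), and the simulation of computations by moving tokens (Hearn & Demaine, 2005).

## 3 | THE CHOQUET INTEGRAL AND ITS KERNEL

### 3.1 | Games and fuzzy measures

Let $C=\{c_1,\dots,c_m\}$ be the set of attributes. A *game* is a function $\mu:2^C\to\mathbb R$ with $\mu(\emptyset)=0$. Its Möbius vector $\omega=(\omega_T)_{\emptyset\ne T\subseteq C}$ is defined by $\mu(A)=\sum_{T\subseteq A}\omega_T$. The game is *monotone* if

$$\mu(B\cup\{c\})-\mu(B)=\sum_{T\subseteq B}\omega_{T\cup\{c\}}\ \ge\ 0\qquad(B\subseteq C,\ c\notin B).\tag{1}$$

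A *fuzzy measure* is a monotone game with $\mu(C)=1$. We write $\mathcal M$ for the cone defined by (1). We write $\mathcal L_q$ for the space of $q$-additive vectors, those with $\omega_T=0$ for $|T|>q$. Norms and projections always refer to the Euclidean norm of the Möbius vector.

For $\mathbf x\in[0,1]^m$, put $\varphi(\mathbf x)_T=\min_{c_i\in T}x_i$. The Choquet integral of $\mathbf x$ is $\langle\omega,\varphi(\mathbf x)\rangle$, and the $q$-additive Choquet kernel is

$$K_q(\mathbf x,\mathbf x')=\sum_{1\le|T|\le q}\varphi(\mathbf x)_T\,\varphi(\mathbf x')_T .$$

If $\mathbf 1_B$ is the indicator vector of $B$ and $t\in[0,1]$, then $\langle\omega,\varphi(t\mathbf 1_B)\rangle=t\mu(B)$.

### 3.2 | Kernel expansions

An *expansion* of a set function $f$ is an explicit representation

$$f(A)=\sum_{j=1}^r\beta_j\,2^{|A\cap B_j|}\tag{2}$$

with nonzero rational coefficients. The sets $B_j$ may be empty. An expansion gives the easily computed bound $|f|\le2^m\sum_j|\beta_j|$.

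If $f$ is a game, then $\sum_j\beta_j=0$. Since $\varphi(\mathbf 1_B)$ is the Möbius vector of $A\mapsto2^{|A\cap B|}-1$, the Möbius vector of $f$ is then $\sum_j\beta_j\varphi(\mathbf 1_{B_j})$.

Write $[\,\cdot\,]$ for the truth value of a statement. For $c\notin B$,

$$[c\in A]\,2^{|A\cap B|}=2^{|A\cap(B\cup\{c\})|}-2^{|A\cap B|}.\tag{3}$$

Hence a rational polynomial of bounded degree in the indicators $[c\in A]$ has an expansion computable in polynomial time.

## 4 | THE TRAINING PROBLEMS

The input consists of rational examples $(\mathbf x_i,y_i)\in[0,1]^m\times\{-1,+1\}$, with both labels present, and a rational trade-off parameter $\nu>0$. Numbers are written in binary. With $t_+=\max\{t,0\}$, the soft margin objective is

$$J(\omega,b)=\tfrac12\|\omega\|^2+\nu\sum_{i=1}^n\bigl(1-y_i(\langle\omega,\varphi(\mathbf x_i)\rangle+b)\bigr)_+ .$$

The *score* of $\mathbf x$ is $\langle\omega,\varphi(\mathbf x)\rangle+b$, and its sign is the predicted label. In both problems below, the optimal $\omega$ is unique by strict convexity. If several $b$ are optimal, we take the smallest.

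### 4.1 | Primal form

The *monotone Choquet support vector machine* minimizes $J$ over $\mathcal M\times\mathbb R$. We denote its optimal game by $\mu^*$. Rational convex quadratic programs can be solved exactly in polynomial time (Kozlov, Tarasov, & Khachiyan, 1980). Thus the optimum can be found in time $2^{O(m)}$ times a polynomial in the input length.

### 4.2 | Dual form

The *relaxed machine* minimizes $J$ over $\mathcal L_q\times\mathbb R$. We denote its optimal game by $\mu^\circ$. This is the ordinary support vector machine with kernel $K_q$. Its dual has $n$ variables, and $K_q$ is computable in polynomial time (Fallah Tehrani et al., 2020). So every value of $\mu^\circ$ can be computed exactly in polynomial time.

### 4.3 | Training as projection

**Lemma 1.** *Let $\mathcal K$ be $\mathcal M$ or $\mathcal L_q$. Let $f$ be a game with expansion (2) and Möbius vector $w$, and put $\beta=\sum_j|\beta_j|$. Let $\tilde\omega$ be the projection of $w$ onto $\mathcal K$. Assume that its game $\tilde\mu$ is nonnegative, as is automatic for $\mathcal K=\mathcal M$, and that $\nu\ge\beta(1+2^m\beta)$. Then one can construct in polynomial time $2r+3$ examples for which*

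$$J(\omega,b)-J(\tilde\omega,-1)\ \ge\ \tfrac12\|\omega-\tilde\omega\|^2+\nu|b+1|\qquad(\omega\in\mathcal K,\ b\in\mathbb R).\tag{4}$$

*In particular, $(\tilde\omega,-1)$ is the unique optimum.*

**Proof.** For each $j$, take the two examples

$$\Bigl(\tfrac{|\beta_j|}{\nu}\mathbf 1_{B_j},\ \operatorname{sgn}\beta_j\Bigr),\qquad(\mathbf 0,\,-\operatorname{sgn}\beta_j).$$

Add $(\mathbf 0,+1)$ once and $(\mathbf 0,-1)$ twice. Replacing $t_+$ by $t$ in the first $2r$ losses gives a lower bound $J_0\le J$. The $j$-th pair then contributes $2\nu-\beta_j\langle\omega,\varphi(\mathbf 1_{B_j})\rangle$, so

$$J_0(\omega,b)=\tfrac12\|\omega-w\|^2+\nu\bigl((1-b)_++2(1+b)_+\bigr)+\text{constant}.$$

The factor multiplying $\nu$ is at least $2+|b+1|$, with equality at $b=-1$. Also, $\|\omega-w\|^2\ge\|\omega-\tilde\omega\|^2+\|\tilde\omega-w\|^2$ on $\mathcal K$. Thus (4) holds for $J_0$.

It remains to show that $J=J_0$ at $(\tilde\omega,-1)$. There, the arguments of the first $2r$ losses have the forms

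$$0,\qquad 2,\qquad |\beta_j|\tilde\mu(B_j)/\nu,\qquad 2-|\beta_j|\tilde\mu(B_j)/\nu .$$

All are nonnegative, because $0\le\tilde\mu(B_j)\le2^{m/2}\|\tilde\omega\|\le2^{m/2}\|w\|\le2^m\beta$. ∎

**Example.** Let $m=3$, $w_1=1$, $w_2=w_3=2$, $w_{12}=w_{13}=-1$ and $w_{23}=w_{123}=0$. The only violated constraint is $\omega_1+\omega_{12}+\omega_{13}+\omega_{123}\ge0$, and projection onto $\mathcal M$ adds $1/4$ to these four coordinates. The optimum therefore has a three-way interaction, although the training examples need at most two nonzero attributes. In particular, it lies outside the span of their feature vectors.

## 5 | THE COMPLEXITY OF THE PRIMAL FORM

EXP is the class of problems decidable in time $2^{\mathrm{poly}}$. Completeness refers to polynomial-time many-one reductions.

**Theorem 1.** *The following problems for the monotone Choquet support vector machine are EXP-complete.*

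1. *For any fixed rational $\nu>0$: given a training set, decide whether $\mu^*(\{c_1\})>0$.*
2. *Given a training set and $\nu$, decide whether the point $(1,0,\dots,0)$ has positive score. This remains EXP-hard when the optimal $b$ is unique and the score is either $-1$ or at least $1$.*

*Consequently, for each problem there is an $\epsilon>0$ such that no deterministic algorithm solves it in time $O(2^{I^\epsilon})$, where $I$ is the input length.*

The proof has three parts. We first show that projection onto $\mathcal M$ finds the smoothest function above a given obstacle on a Boolean cube. We then encode an exponential-time computation as the existence of a low-degree polynomial between two bounds. Finally, we make the smoothness penalty enforce the degree bound.

### 5.1 | An obstacle problem inside the monotone cone

For $N\ge1$, put

$$a=(1+1/N)^N\in[2,3),\qquad R=\frac{a+1}{a-1}>2,\qquad\kappa=\Bigl(\frac2{a+1}\Bigr)^N .$$

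Write a function on $\{\pm1\}^N$ as $g=\sum_S\hat g(S)\chi_S$, where $\chi_S(z)=\prod_{i\in S}z_i$. Let $\mathbb Eg=\hat g(\emptyset)$ be its mean, and define its *energy* by

$$\mathcal E(g)=\sum_SR^{|S|}\,\hat g(S)^2 .$$

For a function $h$, let $\bar h$ be the unique function of least energy with $\bar h\ge h$ pointwise.

**Lemma 2.** *Suppose we are given $N$ in unary, a function $h$ as a list of its nonzero rational coefficients $\hat h(S)$, and a rational $\theta$. In polynomial time one can compute an expansion of a game on $2N^3+1$ attributes whose projection $\tilde\mu$ onto $\mathcal M$ satisfies*

$$\tilde\mu(\{c_1\})=\kappa\,(\mathbb E\bar h-\theta)_+ .$$

**Proof.** The attributes are $c_1$ and the elements of

$$Y=\{(i,\sigma,j,l):\ 1\le i,j,l\le N,\ \sigma=\pm1\}.$$

For $z\in\{\pm1\}^N$, let $\mathcal O_z$ consist of the sets $\{(i,z_i,j,l_{ij}):1\le i,j\le N\}$, where the indices $l_{ij}$ are arbitrary. Put $\mathcal O=\bigcup_z\mathcal O_z$.

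*Step 1: encoding the obstacle.* We construct an expansion of a function $u$ on $2^Y$ such that

$$u=-h(z)\text{ on }\mathcal O_z,\qquad u(\emptyset)=-\kappa\theta,\qquad u\ge0\text{ on all other sets}.\tag{5}$$

By interpolation, compute rationals $\pi_0,\dots,\pi_N$ with $\sum_{r}\pi_r2^{rt}=(-1)^t$ for $t=0,\dots,N$. Let

$$B_{S,r}=\{(i,-1,j,l)\in Y:\ i\in S,\ j\le r\}.$$

If $A\in\mathcal O_z$ and $t=|\{i\in S:z_i=-1\}|$, then $|A\cap B_{S,r}|=rt$. Hence

$$u_0(A)=-\sum_S\hat h(S)\sum_{r=0}^N\pi_r\,2^{|A\cap B_{S,r}|}$$

equals $-h(z)$ on $\mathcal O_z$.

Let $n^\pm_{ij}$ be the number of $l$ with $(i,\pm1,j,l)\in A$, and set

$$P(A)=\sum_{i,j}\Bigl((n^+_{ij}+n^-_{ij}-1)^2+(n^+_{ij}-n^+_{i1})^2\Bigr).$$

This quadratic polynomial vanishes on $\mathcal O$, is at least 1 elsewhere, and has $P(\emptyset)=N^2$. Define

$$u_1=u_0-\frac{u_0(\emptyset)+\kappa\theta}{N^2}\,P,\qquad u(A)=u_1(A)+\Gamma_1|A|P(A),$$

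where $\Gamma_1\ge\max|u_1|$. Then (5) holds.

The game to be projected is

$$\mu_0(A)=[c_1\in A]\,u(A\cap Y)+\Gamma_2|A\cap Y|,\qquad\Gamma_2\ge2\max|u|.$$

It is nondecreasing in every attribute of $Y$. By Section 3.2, suitable $\Gamma_1,\Gamma_2$ and an expansion of $\mu_0$ are computable in polynomial time.

*Step 2: the averaged kernel.* Fix $A\in\mathcal O_{z'}$ and draw $B$ uniformly from $\mathcal O_z$. For each pair $(i,j)$ with $z_i=z'_i$, the two sets contain the same element with probability $1/N$, independently. They have no other common elements. Therefore

$$\mathbb E_{B\in\mathcal O_z}2^{|A\cap B|}=a^{|\{i:\,z_i=z'_i\}|}=:G(z,z').$$

The matrix $G$ is the $N$-th tensor power of $\begin{pmatrix}a&1\\1&a\end{pmatrix}$, so $G\chi_S=(a+1)^NR^{-|S|}\chi_S$. It follows that $g^{\mathsf T}G^{-1}g=\kappa\,\mathcal E(g)$.

Put $\lambda=G^{-1}\bar h$. The optimality conditions for $\bar h$ are

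$$\lambda_z\ge0,\qquad\lambda_z\bigl(\bar h(z)-h(z)\bigr)=0.\tag{6}$$

The eigenvalue for $S=\emptyset$ also gives $\sum_z\lambda_z=\kappa\,\mathbb E\bar h$. Consequently, the function

$$v(A)=\sum_z\lambda_z\,\mathbb E_{B\in\mathcal O_z}2^{|A\cap B|}\qquad(A\subseteq Y)$$

is nonnegative and nondecreasing, equals $\bar h(z)$ on $\mathcal O_z$, and has $v(\emptyset)=\kappa\,\mathbb E\bar h$.

*Step 3: the projection.* Let $\mathcal M'\supseteq\mathcal M$ be defined by all constraints (1) except $\mu(\{c_1\})\ge0$. We claim that the projection of $\mu_0$ onto $\mathcal M'$ is

$$\mu_1(A)=\mu_0(A)+[c_1\in A]\,v(A\cap Y).$$

This game is nondecreasing in the attributes of $Y$. Adding $c_1$ to a nonempty $B\subseteq Y$ changes it by $u(B)+v(B)$. This change equals $\bar h(z)-h(z)\ge0$ on $\mathcal O_z$ and is nonnegative elsewhere by (5). Thus $\mu_1\in\mathcal M'$.

The normal vector of the constraint (1) for $(B,c_1)$ is the Möbius vector of $A\mapsto[c_1\in A]2^{|A\cap B|}$. So $\mu_1-\mu_0$ is a nonnegative combination of normals of constraints of $\mathcal M'$. By (6), every constraint with a positive coefficient is tight at $\mu_1$. These are the Karush–Kuhn–Tucker conditions, which prove the claim.

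Now $\mu_1(\{c_1\})=\kappa(\mathbb E\bar h-\theta)$. If this is nonnegative, then $\mu_1\in\mathcal M$ and $\tilde\mu=\mu_1$. If it is negative, then $\tilde\mu(\{c_1\})=0$. Indeed, if the omitted constraint were slack at $\tilde\mu$, then $\tilde\mu$ would be a local, hence global, minimizer over $\mathcal M'$, and would equal $\mu_1$. ∎

### 5.2 | Computation by a polynomial of low degree

The energy can enforce linear conditions only approximately. We therefore need an encoding in which errors add up, rather than multiply, along a computation. We obtain one from the following result.

**Fact** (Goldwasser et al., 2015). *Every language in P has a public-coin interactive proof whose verifier uses polynomial time and logarithmic space. Members are accepted with probability at least $2/3$ for some prover, and nonmembers with probability at most $1/3$ for every prover.*

In this model the verifier receives coins and prover bits one at a time, and the prover knows the verifier's configuration. Below, the *degree* of a function on $2^X$ is its degree as a multilinear polynomial.

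**Lemma 3.** *Let $L\in\mathrm{EXP}$. From a word $\xi$ one can compute in polynomial time a set $X$ of size $6k$ and circuits for two integer-valued functions $\mathrm{lo},\mathrm{hi}:2^X\to[-D,D]$, where $D=2^{k+2}$, with the following properties.*

- *If $\xi\notin L$, some $f$ of degree at most $k$ satisfies $\mathrm{lo}\le f\le\mathrm{hi}$.*
- *If $\xi\in L$, every $f$ of degree at most $k$ violates one of these inequalities by at least $\gamma=2^{-8k-2}$.*

**Proof.** Padding the words of $L$ to exponential length gives a language in P. Apply the Fact to that language and give the verifier a clock. On the padded version of $\xi$, its configurations are strings $s\in\{0,1\}^k$ with $k$ polynomial in $|\xi|$. Its transitions are computable in time polynomial in $|\xi|$. Declare malformed and timed-out configurations to be rejecting, so that the transition graph is acyclic.

Each nonhalting $s$ has successors $s^0,s^1$, which may coincide. If the prover chooses between them, call $(s,s^0,s^0)$ and $(s,s^1,s^1)$ the *rules* of $s$. If a coin chooses, the rules are $(s,s^0,s^1)$ and $(s,s^1,s^0)$. In both cases, exchanging the last two entries of a rule gives a rule.

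Let $V(s)$ be three times the maximal acceptance probability from $s$. Then $V=3$ on accepting configurations, $V=0$ on rejecting ones, and otherwise

$$V(s)=\max_{\text{rules }(s,s',s'')}\tfrac12\bigl(V(s')+V(s'')\bigr).\tag{7}$$

At the initial configuration $s_{\rm in}$, we have $V\le1$ if $\xi\notin L$, and $V\ge2$ if $\xi\in L$.

Put $X=\{1,2,3\}\times\{1,\dots,k\}\times\{0,1\}$ and $T_j(s)=\{(j,i,s_i):1\le i\le k\}$. Impose the following conditions.

- (a) $f(A)=0$ if $|A|\le k$ and $A$ is not one of the sets $T_j(s)$.
- (b) $f(T_1(s))\ge V(s)$ for halting $s$, and $f(T_1(s_{\rm in}))\le1$.
- (c) $f(T_1(s)\cup T_2(s)\cup T_3(s))\le0$ for all $s$.
- (d) $f(T_1(s)\cup T_2(s')\cup T_3(s''))\ge0$ for all rules $(s,s',s'')$.

Let $\mathrm{lo}$ and $\mathrm{hi}$ record these bounds, with default values $-D$ and $D$. Both are computable in polynomial time, which yields the circuits.

For functions $F_1,F_2,F_3$ on configurations, define

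$$f_F(A)=\sum_{j,s}F_j(s)\,[T_j(s)\subseteq A].$$

This has degree at most $k$ and satisfies (a). Its value at $T_1(s)\cup T_2(s')\cup T_3(s'')$ is $F_1(s)+F_2(s')+F_3(s'')$.

If $\xi\notin L$, take $F_1=V$ and $F_2=F_3=-V/2$. Then (a)–(d) hold and $|f_F|\le3\cdot2^k\le D$.

Now let $\xi\in L$. Let $f$ have degree at most $k$ and violate each bound by at most $\varepsilon$. Put $F_j(s)=f(T_j(s))$. Then $|f-f_F|\le\varepsilon$ on all sets of size at most $k$. The Möbius coefficients of $f-f_F$ vanish on larger sets, so all of them are at most $2^k\varepsilon$ in absolute value. Hence $|f-f_F|\le2^{7k}\varepsilon$ everywhere, and $f_F$ satisfies (b)–(d) up to $\delta=2^{7k+1}\varepsilon$.

Add (d) for $(s,s',s'')$ and $(s,s'',s')$, and apply (c) at $s'$ and $s''$. This gives

$$2F_1(s)\ge F_1(s')+F_1(s'')-4\delta .$$

By (b), (7) and induction, $F_1(s)\ge V(s)-(2d+1)\delta$, where $d\le2^k-1$ is the length of the longest path from $s$. At $s_{\rm in}$ we obtain

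$$1+\delta\ \ge\ 2-(2^{k+1}-1)\delta .$$

Thus $\delta\ge2^{-k-1}$, that is, $\varepsilon\ge\gamma$. ∎

### 5.3 | From the degree bound to the energy

**Lemma 4.** *Let $L\in\mathrm{EXP}$. From a word $\xi$ one can compute in polynomial time an input $(N,h,\theta)$ for Lemma 2 and a rational $\tau>0$ such that $\mathbb E\bar h\le\theta$ if $\xi\notin L$, and $\mathbb E\bar h\ge\theta+2\tau$ if $\xi\in L$.*

**Proof.** Apply Lemma 3 and identify $2^X$ with the vectors $x\in\{\pm1\}^{6k}$. This preserves degrees.

*Step 1: a cubic obstacle.* For $\sigma\in\{\pm1\}^2$, put

$$H(x,\sigma)=\begin{cases}\mathrm{lo}(x)&\sigma=(1,1),\\-\mathrm{hi}(x)&\sigma=(-1,-1),\\0&\sigma_1\ne\sigma_2.\end{cases}$$

Take a circuit with $\ell$ gates of fan-in two whose output gates give the $k+4$ binary digits of $H+D$. Let $\eta\in\{\pm1\}^\ell$ assign a value to each gate. Let $\mathrm{out}(\eta)\in[0,4D)$ be the number assigned to the outputs, and let $\mathrm{err}(x,\sigma,\eta)$ count the gates that are inconsistent with their inputs. Then

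$$h_0=\mathrm{out}-D-4D\cdot\mathrm{err}$$

is a polynomial of degree at most 3. It equals $H$ at the consistent assignment and is below $-D$ at all others. With $Z=4D(\ell+1)$, we therefore have

$$\max_\eta h_0(x,\sigma,\eta)=H(x,\sigma),\qquad|h_0|\le Z.\tag{8}$$

*Step 2: weights and parameters.* There are $t=6k+2+\ell$ variables. Give each $x_i$ weight 1, each $\sigma_i$ weight $6k+1$, and each $\eta_i$ weight $12k+2$. Call a monomial *light* if its total weight is at most $W=7k+1$. The linear combinations of light monomials are exactly the functions

$$f_0(x)+\sigma_1f_1(x)+\sigma_2f_2(x),\qquad\deg f_1,\deg f_2\le k,\tag{9}$$

with $f_0$ arbitrary.

Put $\tau=2^{-6k-2}\gamma$ and $\Lambda=D^2/\tau$. Let $\rho$ be the least integer with

$$2^\rho\ge5\cdot2^t\Lambda Z/\tau^2 .$$

Replace each variable of weight $e$ by the product of a separate block of $\rho e$ new variables. Let $N$ be the total number of new variables. This determines $R$, and we set

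$$Q=R^\rho\ge2^\rho,\qquad M=\Lambda Q^W\ge Z,\qquad h=M+h_0,\qquad\theta=M+\tau .$$

The number $N$ is polynomially bounded, $h$ has $O(t^3)$ nonzero coefficients, and all these rationals have polynomial length.

Changing an even number of signs within a block preserves both $h$ and $\mathcal E$. By uniqueness it preserves $\bar h$. Hence $\bar h=M+g$ for a function $g$ of $(x,\sigma,\eta)$. In the energy of such a function, the squared coefficient of a monomial of weight $e$ is multiplied by $Q^e$. Moreover, $g$ minimizes

$$\Phi(g)=\mathcal E(M+g)-M^2=2M\,\mathbb Eg+\mathcal E(g)$$

subject to $g\ge h_0$.

*Step 3: the case $\xi\notin L$.* Take $f$ from Lemma 3 and put $g_0=\frac12(\sigma_1+\sigma_2)f(x)$. Then $g_0\ge H\ge h_0$ and $\mathbb Eg_0=0$. All monomials of $g_0$ are light, and $|g_0|\le D$. By Parseval's identity,

$$2M\,\mathbb Eg\le\Phi(g)\le\Phi(g_0)\le Q^WD^2 .$$

So $\mathbb Eg\le D^2/(2\Lambda)<\tau$, and $\mathbb E\bar h\le\theta$.

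*Step 4: the case $\xi\in L$.* The constant $Z$ is feasible, so $\Phi(g)\le2MZ+Z^2\le3MZ$. Since $\mathbb Eg\ge-Z$, we get $\mathcal E(g)\le5MZ$. The squared coefficients of the monomials that are not light therefore sum to at most

$$\frac{5MZ}{Q^{W+1}}=\frac{5\Lambda Z}{Q}\le2^{-t}\tau^2 .$$

By the Cauchy–Schwarz inequality, deleting these monomials changes $g$ by at most $\tau$ at every point.

What remains has the form (9) and does not depend on $\eta$. By (8), it is at least $H-\tau$. Averaging this inequality over $\sigma=(1,-1)$ and $\sigma=(-1,1)$ gives $f_0+\tau\ge0$. The other two values of $\sigma$ give

$$\mathrm{lo}-(f_0+\tau)\ \le\ f_1+f_2\ \le\ \mathrm{hi}+(f_0+\tau).$$

By Lemma 3, the nonnegative function $f_0+\tau$ is at least $\gamma$ somewhere. Hence

$$\mathbb Eg+\tau=\mathbb E(f_0+\tau)\ge2^{-6k}\gamma=4\tau,$$

which gives $\mathbb E\bar h\ge\theta+2\tau$. ∎

### 5.4 | Proof of Theorem 1

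Membership in EXP was shown in Section 4.1. For hardness, let $L\in\mathrm{EXP}$. Lemmas 4 and 2 turn a word $\xi$ into an expansion of a game whose projection satisfies

$$\tilde\mu(\{c_1\})=0\quad\text{if }\xi\notin L,\qquad\tilde\mu(\{c_1\})\ge2\kappa\tau\quad\text{if }\xi\in L .$$

Projection onto a cone commutes with multiplication by positive scalars.

For the first problem, scale the game down until $\beta(1+2^m\beta)\le\nu$. A factor of polynomial length suffices. Lemma 1 gives a training set with $\mu^*(\{c_1\})>0$ exactly when $\xi\in L$.

For the second problem, scale the game by $1/(\kappa\tau)$ and then choose $\nu=1+\beta(1+2^m\beta)$. Lemma 1 gives $b=-1$. The score of $(1,0,\dots,0)$ is $\mu^*(\{c_1\})-1$, which is $-1$ if $\xi\notin L$ and at least 1 otherwise.

Finally, by the time hierarchy theorem (Hartmanis & Stearns, 1965), some $L\in\mathrm{EXP}$ cannot be decided in time $O(2^{|\xi|})$. Its reduction has output length $O(|\xi|^c)$ for some $c$, and $\epsilon=1/(2c)$ gives the last assertion. ∎

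On the instances built for the second problem, (4) shows that every feasible solution within $1/8$ of the optimal objective value predicts the same label at $(1,0,\dots,0)$. The lower bound thus also covers solvers with this additive guarantee. The objective value is exponentially large, however, so the guarantee amounts to high relative precision.

## 6 | THE COMPLEXITY OF MEASURE CORRECTION

An *$L_p$ correction* of the relaxed solution $\mu^\circ$ is a fuzzy measure $\mu^{**}$ minimizing

$$\sum_{A\subseteq C}|\mu^{**}(A)-\mu^\circ(A)|^p .$$

It is unique for $p>1$. Distance is now measured on the values of the game, not on its Möbius vector, and this changes the complexity.

**Theorem 2.** *Fix an integer $p\ge1$, and let $q$ be either a fixed integer at least 2 or equal to $m$. Given a training set, $\nu$, a set $A_0\subseteq C$ and a rational $\theta\in(0,1)$, it is PSPACE-complete to decide whether every $L_p$ correction of $\mu^\circ$ satisfies $\mu^{**}(A_0)>\theta$.*

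*Hardness holds when $\mu^\circ$ is 2-additive, takes values in $[0,1]$ and has $\mu^\circ(C)=1$, and when either all corrections have $\mu^{**}(A_0)>\theta$ or all have $\mu^{**}(A_0)<\theta$.*

**Proof.** See the Appendix. ∎

The last clause shows that no choice among the $L_1$ corrections avoids the difficulty. For $q=2$, the constraints (1) reduce to

$$\omega_{\{c\}}+\sum_{c'\ne c}\min\{0,\omega_{\{c,c'\}}\}\ge0\qquad(c\in C),$$

which can be written linearly with $O(m^2)$ auxiliary variables. Constrained training is then polynomial. Unless $\mathrm P=\mathrm{PSPACE}$, relaxing and correcting is therefore harder for $q=2$ than the constrained problem it replaces.

## 7 | CONCLUDING REMARKS

The Choquet kernel removes the exponential cost of the parameters, but no algorithm can do the same for the monotonicity constraints while keeping the exact optimum of the full model. Exact $L_p$ correction has no polynomial-time implementation either, unless $\mathrm P=\mathrm{PSPACE}$.

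The hard instances are artificial. They contain contradictory labels and numbers with polynomially many bits, so they do not conflict with the good empirical results reported for nearly monotone data. Our proofs leave open the complexity for hard margins, for binary attributes, and for constant relative error in the objective.

## APPENDIX: PROOF OF THEOREM 2

### A.1 | Level sets

We first recall the standard decomposition into level sets. Call a family $\mathcal U\subseteq2^C$ *admissible* if it is closed under supersets, contains $C$, and omits $\emptyset$. Let $d_t(A)$ be the right derivative in $t$ of $|t-\mu^\circ(A)|^p$. It is nondecreasing and right-continuous. Put $d_t(\mathcal U)=\sum_{A\in\mathcal U}d_t(A)$. For every fuzzy measure $\mu$,

$$\sum_A|\mu(A)-\mu^\circ(A)|^p=\sum_A|\mu^\circ(A)|^p+\int_0^1d_t(\{\mu>t\})\,dt.\tag{10}$$

The admissible minimizers of $d_t$ are closed under union and intersection. Let $\mathcal S_t$ be the smallest one.

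For $t<t'$, optimality of $\mathcal S_t$ gives $0\le d_t(\mathcal S_{t'}\setminus\mathcal S_t)\le d_{t'}(\mathcal S_{t'}\setminus\mathcal S_t)$. So $\mathcal S_t\cap\mathcal S_{t'}$ minimizes $d_{t'}$, and $\mathcal S_{t'}\subseteq\mathcal S_t$. As $t'$ decreases to $t$, the family $\mathcal S_{t'}$ becomes constant. By right-continuity this family minimizes $d_t$, so it equals $\mathcal S_t$.

The families $\mathcal S_t$, $0\le t<1$, are thus the level sets $\{\mu>t\}$ of a fuzzy measure. By (10), this measure is a correction, and the level sets of any other correction minimize $d_t$ for almost all $t$. It is therefore the least correction. The question in Theorem 2 is whether $A_0\in\mathcal S_\theta$.

### A.2 | Membership in PSPACE

The cases $A_0=\emptyset$ and $A_0=C$ are trivial. Otherwise, $A_0\in\mathcal S_\theta$ exactly when forbidding $A_0$ raises the minimum of $d_\theta$. So it suffices to compute the minimum weight of an upward closed family in two posets: $2^C\setminus\{\emptyset,C\}$, and the same poset without the subsets of $A_0$. By Section 4.2, clearing a common denominator gives integer weights $d(A)$ computable in polynomial time.

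Form a bipartite graph with $|d(A)|$ copies of each element $A$. Join the copies of $A$ to those of $B$ whenever $A\subset B$ and $d(A)<0<d(B)$. An upward closed family $\mathcal U$ gives a vertex cover, consisting of the negative copies outside $\mathcal U$ and the positive copies inside it. Its size is

$$d(\mathcal U)+\sum_{d(A)<0}|d(A)|.$$

Every vertex cover contains one of this form: let $\mathcal U$ be generated by the negative elements that have an uncovered copy. By König's theorem, it remains to find the size of a maximum matching. Adding dummy vertices reduces this to perfect matching tests.

Fenner et al. (2016, Theorem 3.1) show that bipartite perfect matching has uniform circuits of quasi-polynomial size and polylogarithmic depth. Such circuits can be evaluated depth-first in polylogarithmic space. Our graph has $2^{\mathrm{poly}}$ vertices and polynomial-time adjacency, so polynomial space suffices.

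### A.3 | Hardness

*Programs.* Consider programs with $k\ge1$ Boolean registers, initially zero, and two halting instructions, accept and reject. Every other instruction $\iota$ flips a register $j(\iota)$ and jumps to $\iota^v$, where $v$ is the old value of that register. It is PSPACE-hard to decide whether such a program accepts, given that it halts. Indeed, a register can be read or written with at most two flips, and the state and head position of a polynomial-space machine can be stored in the instruction label.

Take two disjoint copies of the instructions, acting on the same registers. The attributes are the vertices of $k+1$ disjoint bipartite graphs.

- For each register $j$, there is a path $j_0-j_*-j_1$.
- The *control graph* has a vertex for each instruction, and a vertex $o$ adjacent to the two initial instructions. For each nonhalting $\iota$ and $v\in\{0,1\}$, it has three further vertices, joined as
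$$\iota-(\iota,v,1)-(\iota,v,2)-(\iota,v,3)-\iota^v.$$

Declare the following pairs to be *in conflict*.

1. Any two distinct nonadjacent vertices of the same graph.
2. The vertex $o$ and each $j_1$.
3. With $j=j(\iota)$, the pair $(\iota,v,1),\,j_{1-v}$ and the pair $(\iota,v,3),\,j_v$.
4. Each $j_*$ and each control vertex other than the vertices $(\iota,v,2)$ with $j(\iota)=j$.

*Positions and moves.* A conflict-free set meets each graph in nothing, in one vertex, or in one edge. Call it *legal* if it meets all $k+1$ graphs. A legal set contains at most one edge: an edge of register $j$ contains $j_*$, and item 4 then excludes every other edge.

Call a legal set a *position* if it contains no edge, and a *move* otherwise. Each move contains exactly two positions. Positions and moves are thus the vertices and edges of a graph $\Pi$.

Orient the control moves away from $o$, and from $\iota$ towards $\iota^v$. A register move has its control vertex at some $(\iota,v,2)$; orient it from $j_v$ towards $j_{1-v}$. The unique position $A_0$ containing $o$ has two outgoing moves and no incoming move. Halting positions have no outgoing move.

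Every other position has exactly one outgoing move. At $\iota$, item 3 selects the branch matching the register. At $(\iota,v,2)$, items 3 and 4 let the control advance only after the register has reached $j_{1-v}$. At $(\iota,v,1)$ and $(\iota,v,3)$, only the control can move. Following the outgoing moves therefore executes the program.

All outdegrees in $\Pi-A_0$ are at most 1. A component of this graph that contains a halting position has fewer edges than vertices, so it is a tree with exactly one halting position. It follows that the component $\mathcal T$ of $A_0$ in $\Pi$ is a tree with exactly two halting positions, one in each branch at $A_0$. Both accept or both reject.

*The game.* Let $\mathrm{ed}(A)$, $\mathrm{con}(A)$ and $\mathrm{rej}(A)$ count the edges, conflicting pairs and rejecting vertices in $A$. Define the quadratic polynomials

$$\begin{aligned}
f_1(A)&=1-2\,\mathrm{ed}(A)-2\,\mathrm{rej}(A)\,(k+2-|A|),\\
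f_2(A)&=f_1(A)-\Lambda_1\bigl(k+1-|A|+\mathrm{ed}(A)\bigr),\\
f(A)&=f_2(A)+\Lambda_2\,\mathrm{con}(A),
\end{aligned}$$

with integers $\Lambda_1>2\max|f_1|$ and $\Lambda_2>2\max|f_2|$ of polynomial length. On a conflict-free set, the factor multiplying $\Lambda_1$ counts the graphs that are missed. Hence:

- $f>0$ on sets containing a conflict;
- $f<0$ on conflict-free sets that are not legal;
- $f=-1$ on moves and rejecting positions, and $f=1$ on all other positions.

The minimum of $f$ is attained at $\emptyset$. Its maximum is attained at $C$, because every attribute belongs to a conflicting pair. Put

$$\mu^\circ=\frac{f-f(\emptyset)}{f(C)-f(\emptyset)},\qquad\theta=\frac{-f(\emptyset)}{f(C)-f(\emptyset)} .$$

This is a 2-additive game with values in $[0,1]$ and $\mu^\circ(C)=1$. By Lemma 1, it is the relaxed solution, for every $q\ge2$, of a training instance computable in polynomial time.

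*The correction.* The signs of $d_\theta$ and $f$ are opposite. The sets containing a conflict form an upward closed family, and the conflict-free sets that are not legal form a downward closed family. So every minimizer of $d_\theta$ contains the former and omits the latter.

On legal sets, $d_\theta$ is a fixed negative multiple of $f$. A minimizer therefore maximizes the sum of $f$ separately in each component of $\Pi$. It selects some positions together with exactly their incident moves.

Split the selected positions of $\mathcal T$ into maximal connected pieces. No move is incident to two pieces. A piece with $e$ boundary edges and $r$ rejecting positions is a tree, so together with its incident moves it contributes

$$1-e-2r.$$

If the program accepts, the whole tree contributes 1, and every smaller piece contributes at most 0. Every minimizer then contains $A_0$.

If the program rejects, a piece containing $A_0$ has a boundary edge or a rejecting position in each of the two branches. It contributes at most $-1$, and removing it increases the sum. No minimizer then contains $A_0$.

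Finally, $\mu^\circ$ never takes the value $\theta$, so $d_t$ is continuous at $\theta$. There are finitely many admissible families, so for $t$ near $\theta$ every minimizer of $d_t$ also minimizes $d_\theta$. By Section A.1, every correction satisfies $\mu^{**}(A_0)>\theta$ if the program accepts, and $\mu^{**}(A_0)<\theta$ if it rejects. ∎
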